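\documentclass[11pt,a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calR}{\mathcal R}
\newcommand{\ua}{\underline a}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Heterogeneous nonlinear consensus protocols:\\ an exact criterion for digraphs with a fixed set of roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Filippov solutions of $\dot x=-L(t)f(x)$, where each agent has its own nondecreasing, possibly discontinuous function $f_i$, unbounded above and below. The digraph may switch arbitrarily, provided that it always has a spanning tree, keeps the same roots and obeys uniform weight bounds. We give a necessary and sufficient condition on the $f_i$ for all solutions on all such networks to approach the consensus set. If the condition fails, then every digraph with these roots has constant weights for which some solution does not approach that set. This answers a question of Wei, Yi, Sandberg and Johansson. On a fixed digraph, convergence nevertheless holds for all initial states outside countably many hyperplanes. For strongly connected graphs and for identical functions, where convergence to a set was known on fixed graphs, we prove convergence to a point under switching, with an explicit bound on the length of the trajectory. The results are applied to quantized protocols.
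\end{abstract}

\section{Introduction}

Sensors and digital links often give the agents of a network only a distorted version of their states. When the distortion is monotone, the linear consensus protocol becomes $\dot x=-Lf(x)$ with nondecreasing functions $f_1,\dots,f_n$. Quantizers are the main example, so these functions may have both jumps and flat pieces. The natural goal is then the set $\calD$ of states at which all agents admit a common measured value.

The earlier work falls into two groups. In the first, all agents use the same function. Ceragioli, De Persis and Frasca \cite{CDF} studied average consensus with a uniform quantizer. Frasca \cite{Frasca} considered time-varying digraphs, and bounded the convergence time for a uniform quantizer and a fixed edge set; we return to his time-varying statement in Section \ref{s:quant}. Liu, Lu and Chen \cite{LLC} treated a strictly increasing discontinuous function on fixed digraphs and under random switching. In the second group the functions may differ. Smooth strictly increasing functions fit the framework of \cite{LFM}, and saturations are studied in \cite{LA}.

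The closest work is that of Wei, Yi, Sandberg and Johansson \cite{Wei16}. For a fixed graph they proved that all Filippov solutions approach $\calD$ if the graph is strongly connected (Theorem III.3 there), or if it has a spanning tree and the functions are identical (Theorem III.4 there). They left open the case of different functions on a digraph with a spanning tree. The version \cite{Wei17} admits bounded functions, repeats the question, and proposes switching topologies as a further problem. There is also a journal article \cite{Wei19}; our comparisons refer to the statements in \cite{Wei16,Wei17}.

This paper makes three contributions. The functions are nondecreasing and unbounded in both directions. The graph may switch, but it has a spanning tree at every instant, a fixed set of roots and uniform weight bounds.

First, we answer the question of \cite{Wei16}. Convergence can fail, and the only cause is an interval of values over which all the roots jump. Theorem \ref{t:iff} gives the exact condition on the functions for convergence on all networks with the given roots. On a fixed graph, all solutions from almost every initial state converge even without this condition (Corollary \ref{c:fixed}).

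Second, we strengthen both theorems of \cite{Wei16} quoted above. They remain true under switching, every solution converges to a single point, and its length obeys an explicit bound (Theorem \ref{t:main} and Corollary \ref{c:cases}). No balance condition, common left eigenvector or dwell time is needed.

Third, for quantizers with separated levels, we bound the convergence time when the graph is strongly connected or the quantizers are identical, among other cases. The bound has the optimal exponent in the weight ratio (Corollary \ref{c:time}).

Our Lyapunov functions are integrals of the nonlinearities, as in \cite{Wei16}. In place of a left eigenvector we weight them by high powers and by reciprocals of the measured values. This choice is borrowed from Moser's test functions for elliptic equations \cite{Moser}.

Section \ref{s:prelim} fixes the notation and proves a matrix inequality. Section \ref{s:measure} contains the main results. Section \ref{s:comm} derives a consequence for nonlinear communication, and Section \ref{s:quant} treats quantizers.

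\section{Preliminaries}\label{s:prelim}

Let $\calI=\{1,\dots,n\}$ with $n\ge2$. We write $s_+=\max\{s,0\}$, and $\mu$ is Lebesgue measure. The digraph $\calG(t)$ has measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$, and it contains the edge $j\to i$ when $a_{ij}(t)>0$. Its Laplacian is given by $(L(t)u)_i=\sum_ja_{ij}(t)(u_i-u_j)$. A \emph{root} is a node from which all nodes can be reached. The other nodes are \emph{followers}.

\begin{assumption}\label{a:graph}
There are a nonempty set $\calR\subset\calI$ and constants $\ua,W>0$ such that, for all $t\ge0$:
(i) $\sum_{i,j}a_{ij}(t)\le W$;
(ii) $a_{ij}(t)=0$ for $i\in\calR$, $j\notin\calR$;
(iii) every node can be reached from every node of $\calR$ along edges of weight at least $\ua$.
\end{assumption}

Every fixed digraph with a spanning tree satisfies this assumption, with $\calR$ its set of roots. So does any measurable switching among finitely many such digraphs with the same roots.

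By (iii), for all $t$, $i\in\calI$ and $k\in\calR$ there are nodes $i=i_0,\dots,i_h=k$ with $h\le n-1$ and $a_{i_si_{s+1}}(t)\ge\ua$ for $s<h$. We call them a \emph{chain} from $i$ to $k$. By (ii), a chain starting in $\calR$ stays there. Hence the subnetwork on $\calR$ also satisfies the assumption.

\begin{assumption}\label{a:f}
Each $f_i:\R\to\R$ is nondecreasing, and $f_i(y)\to\pm\infty$ as $y\to\pm\infty$.
\end{assumption}

Let $f(x)=(f_1(x_1),\dots,f_n(x_n))^\top$. The Filippov set-valued map \cite{Filippov} of $f_i$ is $\calF[f_i](y)=[f_i(y^-),f_i(y^+)]$. That of $f$ is the box $\prod_i\calF[f_i](x_i)$. Indeed, all limit values of $f$ at $x$ lie in this box, and each vertex of the box is the limit of $f$ along an open orthant at $x$. The Filippov solutions of $\dot x=-L(t)f(x)$ are therefore exactly the locally absolutely continuous functions that satisfy
\begin{equation}\label{e:sys}
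\dot x_i=\sum_ja_{ij}(t)(u_j-u_i),\qquad u_i(t)\in\calF[f_i](x_i(t)),\qquad i\in\calI,
\end{equation}
almost everywhere (a.e.), for some measurable $u$. The Krasovskii solutions are the same. We call $u_i$ the \emph{output} of agent $i$. Solutions exist locally and can be continued while they stay bounded \cite{Filippov}. All solutions below are maximal.

Replacing $x$, $u$ and $f_i(y)$ by $-x$, $-u$ and $-f_i(-y)$ preserves \eqref{e:sys} and both assumptions. Thus each statement about upper bounds has a \emph{mirror} statement about lower bounds.

\begin{property}\label{p:chain}
For a.e.\ $t$, if $\dot x_i(t)\ne0$, then $f_i$ is continuous at $x_i(t)$. Moreover, for every continuous $\omega:\R\to\R$,
\[
\frac{d}{dt}\int_0^{x_i(t)}\omega(f_i(y))\,dy=\omega(u_i(t))\,\dot x_i(t)\quad\text{a.e.}
\]
\end{property}

\begin{proof}
The derivative of $x_i$ vanishes a.e.\ on each level set of $x_i$, and $f_i$ has countably many discontinuities. This gives the first claim. Where $\dot x_i=0$, the formula holds because the integral is locally Lipschitz in its upper limit. Where $f_i$ is continuous at $x_i(t)$, it is the usual chain rule.
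\end{proof}

We close the section with the inequality that replaces the left eigenvector.

\begin{lemma}\label{l:power}
Under Assumption \ref{a:graph} there is $q\ge1$, depending only on $n$ and $W/\ua$, such that
\[
\sum_{i,j}a_{ij}(t)\,v_i^q(v_j-v_i)\le-\frac Wq\|v\|_\infty^{q+1}
\]
for all $t$ and all $v\in[0,\infty)^n$ that vanish at some root.
\end{lemma}

\begin{proof}
Put $\sigma_0=0$, $\sigma_{k+1}=\sigma_k+(2W/\ua)\exp(2\sigma_k)$ and $q=2\sigma_{n-1}$. By homogeneity assume $\|v\|_\infty=1$, and let $s_i=q(1-v_i)$. For all $i,j$,
\[
qv_i^q(v_j-v_i)=(1-s_i/q)^q(s_i-s_j)\le s_i\exp(-s_i)\le1 .
\]
Take a chain from a node with $s_{i_0}=0$ to a root with $s_{i_h}=q>\sigma_h$. It has consecutive nodes $i=i_k$ and $j=i_{k+1}$ with $s_i\le\sigma_k$ and $s_j>\sigma_{k+1}$. Since $\sigma_k\le q/2$, we have $v_i^q\ge\exp(-2\sigma_k)$. For this pair, $qa_{ij}v_i^q(v_j-v_i)\le-2W$. The other pairs contribute at most $W$ in total.
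\end{proof}

\section{Systems with Nonlinear Measurement}\label{s:measure}

In this section we study \eqref{e:sys} under Assumptions \ref{a:graph} and \ref{a:f}. Define
\[
M(x)=\max_if_i(x_i^-),\qquad m(x)=\min_if_i(x_i^+).
\]
The function $M$ is lower semicontinuous and $m$ is upper semicontinuous. The outputs always satisfy $\max_iu_i\ge M(x)$ and $\min_iu_i\le m(x)$. The consensus set of \cite{Wei16} is the closed set
\[
\calD=\Big\{x\ \Big|\ \bigcap_i\calF[f_i](x_i)\ne\emptyset\Big\}=\{x\mid M(x)\le m(x)\}.
\]
A solution \emph{approaches} a set if its distance to that set tends to zero. A spanning tree alone does not force solutions to approach $\calD$.

\begin{example}\label{ex:basic}
Take the path $1\to2\to3$ with unit weights, $f_1(y)=y+\sign(y)$ and $f_2(y)=f_3(y)=y$. Then
\[
x_1=0,\qquad x_2=\tfrac12(\cos t+\sin t),\qquad x_3=\tfrac12\sin t
\]
solves \eqref{e:sys} with $u_1=\cos t$. It does not approach $\calD\subset\{x\mid x_2=x_3\}$.
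\end{example}

Here the root rests at a jump, and the followers react to the values it selects there. To describe this in general, call an interval $J=[c_-,c_+]$ with $c_-<c_+$ a \emph{gap} if
\begin{equation}\label{e:gap}
J=\bigcap_{i\in\calR}\calF[f_i](p_i)\quad\text{for some }p\in\R^{\calR}.
\end{equation}
For a gap $J$ put
\[
l_i=\sup\{y\mid f_i(y)\le c_-\},\qquad r_i=\inf\{y\mid f_i(y)\ge c_+\},\qquad B_J=\prod_{i\in\calI}[l_i,r_i].
\]
Then $l_i\le r_i$, and $c_-<f_i<c_+$ on $(l_i,r_i)$. We say that agent $i$ \emph{resolves} $J$ if $l_i<r_i$. For a root, $l_i=r_i=p_i$. So only followers can resolve a gap, and $J$ determines $p$.

We need three lemmas. The first is a maximum principle that requires no regularity of the $f_i$.

\begin{lemma}\label{l:max}
For $\alpha\in\R$ let $E_\alpha(x)=\sum_i\int_{-\infty}^{x_i}(f_i(y)-\alpha)_+^q\,dy$. At almost every time at which $\min_{i\in\calR}u_i\le\alpha$,
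\begin{equation}\label{e:E}
\frac d{dt}E_\alpha(x)\le-\frac Wq\big(\max_iu_i-\alpha\big)_+^{q+1}.
\end{equation}
If $\min_{i\in\calR}u_i\le c$ a.e.\ on a time interval, then on that interval $e(t)=(M(x(t))-c)_+$ is nonincreasing and equals $(\max_iu_i(t)-c)_+$ a.e.
\end{lemma}

\begin{proof}
Let $v_i=(u_i-\alpha)_+$. If $v_i>0$, then $u_j-u_i\le v_j-v_i$. So \eqref{e:E} follows from Property \ref{p:chain} and Lemma \ref{l:power}.

Note that $E_\alpha\ge0$, and that $E_\alpha(x)=0$ if and only if $M(x)\le\alpha$. Fix a time $s$ in the interval and take $\alpha=c+e(s)$. Then $E_\alpha(x(s))=0$. By \eqref{e:E}, $E_\alpha(x(t))=0$ for all later $t$ in the interval, and $\max_iu_i(t)\le\alpha$ for almost all of them. The first fact shows that $e$ is nonincreasing. The second, used for all rational $s$, gives $\max_iu_i(t)\le c+e(t)$ at almost every continuity point of $e$, hence a.e. Since $\max_iu_i\ge M(x)$, the proof is complete.
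\end{proof}

The second lemma makes this quantitative. From now on,
\[
\lambda=2+2W/\ua,\qquad K=2\lambda^{n-1}.
\]

\begin{lemma}\label{l:int}
If $\min_{i\in\calR}u_i\le c$ a.e.\ on $[0,\infty)$, then
\[
\int_0^\infty(M(x(t))-c)_+\,dt\le\frac KW\sum_i\mu\{y\mid c<f_i(y)\le M(x(0))\}.
\]
\end{lemma}

\begin{proof}
Subtracting $c$ from all $f_i$, we may take $c=0$. Let $e$ be as in Lemma \ref{l:max}. We may assume $e_0=e(0)>0$. Put $\rho=1-1/K$ and, for $k\ge0$,
\[
\beta_k=\rho^{k-1}e_0,\qquad I_k=\{t\mid\rho^2\beta_k<e(t)\le\rho\beta_k\}.
\]
The $I_k$ are consecutive intervals, possibly empty, that cover $\{t\mid e(t)>0\}$. Let $\phi(s)$ equal $0$ for $s\le0$, $s/(1-s)$ for $0\le s\le\rho$, and $\rho/(1-\rho)$ for $s\ge\rho$. This function is continuous, nondecreasing and bounded by $K$. With $\bar y_i=\sup\{y\mid f_i(y)\le e_0\}$, define
\[
P_k(t)=\sum_i\int_{x_i(t)}^{\bar y_i}\phi\big(f_i(y)/\beta_k\big)\,dy .
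\]
Since $M(x(t))\le e_0$, we have $x_i(t)\le\bar y_i$. Therefore
\begin{equation}\label{e:P}
0\le P_k(t)\le P_{k+1}(t)\le K\sum_i\mu\{y\mid0<f_i(y)\le e_0\}.
\end{equation}

On $I_k$ put $v_i=(u_i)_+$ and $z_i=\beta_k-v_i$. For a.e.\ $t\in I_k$ we have $\max_iv_i=e(t)\le\rho\beta_k$, and Property \ref{p:chain} gives
\[
\dot P_k=\sum_{i,j}a_{ij}\frac{v_i}{z_i}(u_i-u_j)\ge\sum_{i,j}a_{ij}v_i\Big(\frac{z_j}{z_i}-1\Big).
\]
Each term of the last sum is at least $-a_{ij}\beta_k$. At a node maximizing $v_i$ we have $z_i\le(1-\rho^2)\beta_k\le\lambda^{1-n}\beta_k$, while some root has $z_i=\beta_k$. A chain between these nodes contains consecutive nodes $i,j$ with $z_j\ge\lambda z_i$. Then $v_i\ge(1-1/\lambda)\beta_k$, so the term of this pair is at least
\[
\ua\beta_k(\lambda-1)^2/\lambda\ge\ua\beta_k(\lambda-2)=2W\beta_k .
\]
Hence $\dot P_k\ge W\beta_k\ge We(t)$ a.e.\ on $I_k$.

By \eqref{e:P}, the function that equals $P_k$ on $I_k$ is nonnegative and has only upward jumps. Its total increase is at least $W\int_0^\infty e\,dt$, and at most the right side of \eqref{e:P}.
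\end{proof}

The third lemma supplies the levels $c$ to which the first two are applied.

\begin{lemma}\label{l:roots}
For each solution there is an interval $J=[c_-,c_+]$ such that
\begin{equation}\label{e:J}
\min_{i\in\calR}u_i(t)\le c_+,\qquad\max_{i\in\calR}u_i(t)\ge c_-\quad\text{a.e.}
\end{equation}
Either $J$ is a point, or it is a gap \eqref{e:gap} and the roots rest at $p$ after a finite time.
\end{lemma}

\begin{proof}
Let $[0,t^*)$ be the domain of the solution. Let $M_r(t)$ and $m_r(t)$ be defined like $M(x(t))$ and $m(x(t))$, using only the roots. By semicontinuity, $O=\{t\mid m_r(t)<M_r(t)\}$ is relatively open in $[0,t^*)$. It is empty if there is only one root. In steps (i) and (ii) we apply Lemma \ref{l:max} to the subnetwork of roots.

\emph{(i) On each component of $O$, $M_r$ is nonincreasing and $m_r$ is nondecreasing.} Near any time of $O$ there is a constant $c$ with $m_r<c<M_r$. Some root then has output below $c$, and some root has output above $c$. Lemma \ref{l:max} and its mirror give the claim locally, and hence on the component.

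\emph{(ii) $O=[0,T)$ for some $T\in[0,t^*]$.} Otherwise a component has a left endpoint $t_1\notin O$. Choose $t_2$ in that component and $c\in(m_r(t_2),M_r(t_2))$. By (i), $m_r<c<M_r$ on $(t_1,t_2]$. Lemma \ref{l:max} and its mirror, applied on $[t_1,t_2]$, give $m_r(t_1)<c<M_r(t_1)$. This contradicts $t_1\notin O$.

\emph{(iii) The roots rest after time $T$.} Suppose that their outputs are not all equal at a time $t$ where \eqref{e:sys} and Property \ref{p:chain} apply. Following a chain from a root of largest output to one of smallest output, we find a root $i$ of largest output with $\dot x_i<0$. Likewise there is a root $j$ of smallest output with $\dot x_j>0$. Then $f_i$ is continuous at $x_i$ and $f_j$ at $x_j$. So $M_r\ge u_i>u_j\ge m_r$, that is, $t<T$.

\emph{(iv) Choice of $J$.} If $T=t^*$, the intervals $[m_r(t),M_r(t)]$ are nested, and we let $J$ consist of one of their common points. If $T<t^*$, let
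\[
J=[M_r(T),m_r(T)]=\bigcap_{i\in\calR}\calF[f_i](x_i(T)).
\]
In both cases $m_r(t)\le c_+$ and $M_r(t)\ge c_-$ for all $t$. In the second case this follows from (i) and semicontinuity for $t<T$, and from (iii) for $t\ge T$. These inequalities imply \eqref{e:J}.
\end{proof}

We measure the initial disagreement by
\[
\Lambda=\sum_i\mu\{y\mid m(x(0))\le f_i(y)\le M(x(0))\}<\infty .
\]
For a common strictly increasing function, $\Lambda=n(\max_ix_i(0)-\min_ix_i(0))$.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:graph} and \ref{a:f}, every solution of \eqref{e:sys} is bounded and defined on $[0,\infty)$. Let $J=[c_-,c_+]$ be its interval from Lemma \ref{l:roots}.
\begin{enumerate}
\item[(a)] The function $\varepsilon(t)=(M(x(t))-c_+)_++(c_--m(x(t)))_+$ is nonincreasing, and
\[
\max_i\dist(u_i(t),J)\le\varepsilon(t)\ \text{a.e.},\qquad\int_0^\infty\varepsilon\,dt\le\frac{K\Lambda}W .
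\]
In particular, $\varepsilon(t)\le K\Lambda/(Wt)$ and $\varepsilon(t)=o(1/t)$.
\item[(b)] If $J$ is a point, or a gap that no agent resolves, then $x(t)$ converges to a point of $\calD$, and
\begin{equation}\label{e:length}
\int_0^\infty\|\dot x\|_1\,dt\le(2K+1)\Lambda .
\end{equation}
\item[(c)] If $J$ is a gap, then $x(t)$ converges to a point of $\calD$ or approaches $B_J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\varepsilon=e_++e_-$ for the two terms in its definition. Let $M_0=M(x(0))$ and $m_0=m(x(0))$.

\emph{(i) Part (a).} By \eqref{e:J}, Lemma \ref{l:max} and its mirror, $e_+$ and $e_-$ are nonincreasing, and
\begin{equation}\label{e:band}
c_--e_-\le u_i\le c_++e_+\quad\text{a.e.}
\end{equation}
By Assumption \ref{a:f} the solution is bounded, so it is defined for all $t\ge0$. The proof of Lemma \ref{l:roots} gives $m_0\le c_+$ and $c_-\le M_0$. Thus $\{c_+<f_i\le M_0\}$ and $\{m_0\le f_i<c_-\}$ are disjoint subsets of $\{m_0\le f_i\le M_0\}$. Lemma \ref{l:int} and its mirror give the integral bound. The rates follow from monotonicity. By semicontinuity, every limit point $x^*$ of the solution satisfies
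\begin{equation}\label{e:limit}
M(x^*)\le c_+,\qquad m(x^*)\ge c_- .
\end{equation}

\emph{(ii) The case of a point.} If $c_-=c_+$, then \eqref{e:band} gives $\|\dot x\|_1\le W\varepsilon$. So the length is at most $K\Lambda$, and the limit lies in $\calD$ by \eqref{e:limit}. From now on $J$ is a gap.

\emph{(iii) The motion outside $B_J$ has finite length.} Put $\xi_i=(x_i-r_i)_+$ and $\zeta_i=(l_i-x_i)_+$. If $\xi_i>0$ then $u_i\ge c_+$, and if $\zeta_i>0$ then $u_i\le c_-$. By \eqref{e:band},
\begin{equation}\label{e:xi}
\dot\xi_i\le e_+\sum_ja_{ij},\qquad\dot\zeta_i\le e_-\sum_ja_{ij}\quad\text{a.e.}
\end{equation}
If $\xi_i(0)>0$, then $m_0\le c_+\le f_i\le M_0$ on $(r_i,x_i(0))$. With the mirror fact, this gives $\sum_i(\xi_i(0)+\zeta_i(0))\le\Lambda$. The variation of a nonnegative function is at most its initial value plus twice its total increase. Hence
\begin{equation}\label{e:var}
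\sum_i\int_0^\infty(|\dot\xi_i|+|\dot\zeta_i|)\,dt\le\Lambda+2W\int_0^\infty\varepsilon\,dt\le(2K+1)\Lambda .
\end{equation}
So all $\xi_i$ and $\zeta_i$ converge. If all the limits are zero, then $x$ approaches $B_J$. Otherwise, by symmetry, we may assume that $\lim\xi_{i^*}>0$ for some $i^*$. Steps (iv) and (v) show that $x$ then converges to a point of $\calD$.

\emph{(iv) The roots rarely select values away from $c_+$.} For a measurable set $A$ of times let
\[
\nu(A)=\limsup_{t\to\infty}\mu(A\cap[t,t+1]).
\]
We claim that, for every $\theta>0$, the set $Z_\theta=\{t\mid\max_{i\in\calR}u_i(t)<c_+-\theta\}$ satisfies $\nu(Z_\theta)=0$.

Let $v_i=(c_+-u_i)_+$. Then $v_{i^*}=0$ for large $t$, and \eqref{e:band} gives
\begin{equation}\label{e:v}
\sum_ja_{ij}v_j\le W(v_i+e_+)-\dot x_i .
\end{equation}
Put $b_i(\theta)=\inf\{y\mid f_i(y)\ge c_+-\theta\}$, so that $b_i(\theta)\uparrow r_i$ as $\theta\downarrow0$. If $x_i>b_i(\theta)$ then $v_i\le\theta$, and if $x_i<b_i(\theta)$ then $v_i>\theta$. Also $\dot x_i=0$ a.e.\ on $\{x_i=b_i(\theta)\}$. Therefore
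\[
\frac d{dt}(x_i-b_i(\theta))_+=\mathbf 1_{\{v_i\le\theta\}}\,\dot x_i\quad\text{a.e.}
\]
The difference $(x_i-b_i(\theta))_+-\xi_i$ lies in $[0,r_i-b_i(\theta)]$. Moreover $\xi_i$ converges and $e_+\to0$. Integrating \eqref{e:v} over the times at which $v_i\le\theta$, we obtain
\begin{equation}\label{e:rare}
\limsup_{t\to\infty}\int_t^{t+1}\mathbf 1_{\{v_i\le\theta\}}\sum_ja_{ij}v_j\,ds\le W\theta+r_i-b_i(\theta).
\end{equation}
Let $A(\theta,\theta')$ be the set of times at which some pair $i,j$ has $a_{ij}\ge\ua$, $v_i\le\theta$ and $v_j>\theta'$. By \eqref{e:rare}, for fixed $\theta'>0$,
\[
\nu(A(\theta,\theta'))\le\frac1{\ua\theta'}\sum_i\big(W\theta+r_i-b_i(\theta)\big)\longrightarrow0\quad\text{as }\theta\downarrow0 .
\]
Given $\theta,\delta>0$, we can thus choose $\theta=\theta_{n-1}>\dots>\theta_0>0$ successively, so that $\nu(A(\theta_k,\theta_{k+1}))\le\delta$ for each $k$. Consider a large time outside these $n-1$ sets, and a chain from $i^*$ to a root. By induction along the chain, $v_{i_k}\le\theta_k$. So some root has output at least $c_+-\theta$. Hence $\nu(Z_\theta)\le(n-1)\delta$, and the claim follows.

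\emph{(v) Convergence.} Fix $\theta>0$, put $\alpha=c_+-\theta$, and let
\[
E(t)=\sum_i\int_{x_i(t)}^\infty(\alpha-f_i(y))_+^q\,dy .
\]
The $i$th integrand vanishes for $y>r_i$ and is at most $(\alpha-u_i)_+^q$. As $x$ is bounded, $E\le C_0(\alpha-\min_iu_i)_+^q$ for a constant $C_0$. The mirror of \eqref{e:E} applies outside $Z_\theta$, while $E$ and $\dot E$ are bounded on $Z_\theta$. So there are $\gamma,C_1>0$ with
\[
\dot E\le-\gamma E^{1+1/q}+C_1\mathbf 1_{Z_\theta}\quad\text{a.e.}
\]
Let $\delta>0$. By (iv), on every sufficiently late unit interval the last term has integral at most $\min\{\delta,\frac12\gamma\delta^{1+1/q}\}$. On such an interval, either $E\ge\delta$ throughout and $E$ drops by at least $\frac12\gamma\delta^{1+1/q}$, or $E$ ends below $2\delta$. Hence $E\le2\delta$ at all large integer times, and $E\le3\delta$ at all large times. Thus $E\to0$.

It follows that every limit point $x^*$ has $m(x^*)\ge c_+-\theta$. As $\theta$ is arbitrary, $m(x^*)\ge c_+$. So $x_i^*\ge r_i$, and $x_i^*=r_i+\lim\xi_i$ for all $i$. The limit point is therefore unique, and it lies in $\calD$ by \eqref{e:limit}. This proves (c).

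\emph{(vi) A gap that no agent resolves.} Now $x_i=r_i+\xi_i-\zeta_i$, so \eqref{e:var} gives \eqref{e:length}. The box $B_J$ is a single point. It lies in $\calD$, because $l_i=r_i$ implies $J\subset\calF[f_i](r_i)$. So (c) completes the proof of (b).
\end{proof}

\begin{corollary}\label{c:cases}
Let Assumptions \ref{a:graph} and \ref{a:f} hold. Suppose that $\calR=\calI$, or that some root has a continuous function, or that each follower uses the same function as some root. Then every solution converges to a point of $\calD$ and satisfies \eqref{e:length}.
\end{corollary}

\begin{proof}
In the second case there is no gap. In the other two, every agent has the function of a root, so it resolves no gap.
\end{proof}

The first case contains \cite[Theorem III.3]{Wei16}, and the third contains \cite[Theorem III.4]{Wei16}.

\begin{remark}
Suppose that the $f_i$ are only nondecreasing, and that a solution satisfies $\sup_t\|x(t)\|_\infty<N$. Adding $\sign(y)(|y|-N)_+$ to every $f_i$ enforces Assumption \ref{a:f}. It preserves the solution, the set $\calD\cap(-N,N)^n$ and the three cases of Corollary \ref{c:cases}. In those cases, therefore, every bounded solution has finite length and converges to a point of $\calD$. This covers \cite[Theorems 3.3 and 3.4]{Wei17}, whose proofs show that the solutions are bounded.
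\end{remark}

We now determine exactly which functions guarantee convergence.

\begin{theorem}\label{t:iff}
Let $f$ satisfy Assumption \ref{a:f}. Let $\calG_0$ be any unweighted digraph on $\calI$ with a spanning tree, and let $\calR$ be its set of roots. The following are equivalent.
\begin{enumerate}
\item[(a)] For every gap, all distinct agents $i,j$, and all $y\in(l_i,r_i)$ and $z\in(l_j,r_j)$, we have $f_i(y)=f_j(z)$.
\item[(b)] On every time-varying digraph satisfying Assumption \ref{a:graph} with this $\calR$, all solutions approach $\calD$.
\item[(c)] For all constant positive weights on the edges of $\calG_0$, all solutions approach $\calD$.
\end{enumerate}
\end{theorem}

Condition (a) says that, for each gap, either at most one agent resolves it, or all resolving agents take one and the same constant value on their intervals $(l_i,r_i)$.

\begin{proof}
\emph{(i) (a) implies (b).} By Theorem \ref{t:main} it suffices to show that $B_J\subset\calD$ for each gap $J$. Let $x\in B_J$. Every $\calF[f_i](x_i)$ meets $J$, and it contains $J$ if $i$ does not resolve $J$. So $x\in\calD$ if at most one agent resolves $J$. Otherwise, the common constant value of the resolving agents belongs to every $\calF[f_i](x_i)$.

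Clearly (b) implies (c). We now assume that (a) fails and construct a counterexample to (c).

\emph{(ii) A compact set disjoint from $\calD$.} Take a gap $J$ and $i,j,y,z$ violating (a). Both agents are followers. Name them so that a shortest directed path from $\calR$ to $\{i,j\}$ ends at $j$. This path $k_0\to k_1\to\dots\to k_h=j$ avoids $i$, and $k_0$ is its only root. By the mirror symmetry we may assume $f_i(y)<f_j(z)$. After decreasing $y$ and increasing $z$ slightly, we have $f_i(y^+)<f_j(z^-)$. The compact set
\[
Q=\{x\in B_J\mid x_i\le y,\ x_j\ge z\}
\]
is then disjoint from $\calD$.

\emph{(iii) The weights.} Fix $y'\in(l_i,y)$ and put
\[
d=c_+-c_-,\qquad\kappa=c_+-f_j(z)>0,\qquad\tau=\frac2\kappa\sum_k(r_k-l_k).
\]
Give weight $1$ to the edges of the path, and weight $\eta>0$ to the other edges of $\calG_0$, where
\[
n^2\eta d\le\kappa/2,\qquad n\eta d\tau\le y-y'.
\]

\emph{(iv) The solution.} Start in $B_J$. Keep the roots at $p$, and let them all select the same piecewise constant output with values in $\{c_-,c_+\}$. Let the followers take any solution of their part of \eqref{e:sys}. This yields a solution of \eqref{e:sys}. On $B_J$ we have $M\le c_+$ and $m\ge c_-$, so $e_+=e_-=0$ at all times. By \eqref{e:band} and \eqref{e:xi}, all outputs stay in $J$ and the state stays in $B_J$.

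We alternate two phases. In the first, the roots select $c_-$ for at least one time unit and until $x_i\le y'$. This phase ends. Otherwise Lemmas \ref{l:max} and \ref{l:int} would give $(M-c_-)_+\to0$, whereas $x_i>y'$ implies $M\ge f_i(y')>c_-$.

In the second phase, the roots select $c_+$ until $x_j\ge z$. While $x_j<z$ we have $u_j\le f_j(z)$. The contributions of the path edges telescope, so
\[
\frac d{dt}\sum_{s=1}^hx_{k_s}\ge c_+-u_j-n^2\eta d\ge\kappa/2 .
\]
Since $x\in B_J$, this phase lasts at most $\tau$. All edges into $i$ have weight $\eta$, so $x_i$ grows by at most $n\eta d\tau\le y-y'$. The phase therefore ends in $Q$. The solution visits $Q$ at arbitrarily large times, so it does not approach $\calD$.
\end{proof}

On a fixed graph, such behavior is confined to a null set of initial states.

\begin{corollary}\label{c:fixed}
Let $f$ satisfy Assumption \ref{a:f}, and let the digraph be fixed and have a spanning tree. Let $w$ be a left null vector of $L$ that is positive on $\calR$ and zero elsewhere. The set
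\[
\Sigma=\Big\{\sum_{i\in\calR}w_ip_i\ \Big|\ \bigcap_{i\in\calR}\calF[f_i](p_i)\text{ is a gap}\Big\}
\]
is at most countable. If $w^\top x(0)\notin\Sigma$, then every solution converges to a point of $\calD$ and satisfies \eqref{e:length}, and Theorem \ref{t:main}(a) holds with $J=\{c\}$. Here $c$ is the unique number for which some $p\in\R^\calR$ satisfies
\begin{equation}\label{e:c}
c\in\bigcap_{i\in\calR}\calF[f_i](p_i),\qquad\sum_{i\in\calR}w_ip_i=w^\top x(0).
\end{equation}
\end{corollary}

\begin{proof}
For a gap, each $p_i$ is a discontinuity of $f_i$, so $\Sigma$ is at most countable. The quantity $w^\top x$ is conserved. If it is not in $\Sigma$, Lemma \ref{l:roots} shows that $J$ is a point $\{c\}$. Theorem \ref{t:main} applies, and by \eqref{e:limit} the limit of the roots satisfies \eqref{e:c}.

Suppose that $(c,p)$ and $(c',p')$ both satisfy \eqref{e:c}, with $c<c'$. Monotonicity gives $p_i\le p_i'$ for all $i\in\calR$, hence $p=p'$. Then $[c,c']$ lies in a gap at $p$, and $w^\top x(0)\in\Sigma$, a contradiction.
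\end{proof}

\begin{remark}
Theorem \ref{t:iff} concerns all weights at once. When its condition (a) fails, particular weights may still give convergence from the hyperplanes $w^\top x(0)\in\Sigma$. We do not classify those weights.
\end{remark}

\section{Systems with Nonlinear Communication}\label{s:comm}

The second model of \cite{Wei16} applies the nonlinearities to differences of states. Consider a fixed digraph with a spanning tree in which each node $i$ has at most one in-neighbor $\pi(i)$. Such a graph is a directed tree, or a directed ring $\calR$ with trees attached. The protocol is
\begin{equation}\label{e:comm}
\dot x_i=-a_ig_i(x_i-x_{\pi(i)}),\qquad a_i>0,
\end{equation}
with $\dot x_i=0$ if $i$ has no in-neighbor.

\begin{corollary}\label{c:comm}
Let each $g_i$ satisfy Assumption \ref{a:f} and $g_i(0)=0$. If the graph contains a ring, assume that $\bigcap_{i\in\calR}a_i\calF[g_i](0)=\{0\}$. Then every Filippov solution of \eqref{e:comm} has finite length. Its limit $x^*$ satisfies $0\in\calF[g_i](x_i^*-x^*_{\pi(i)})$ on every edge.
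\end{corollary}

\begin{proof}
As in \cite{Wei16}, we pass to $z_i=x_i-x_{\pi(i)}$. Put $f_i=a_ig_i$ and $u_i=-\dot x_i$. For a node without an in-neighbor, put $z_i=0$ and $f_i(y)=y$. Then $u_i\in\calF[f_i](z_i)$, and $z$ solves \eqref{e:sys} on the same graph with unit weights. We may take $w_i=1$ on $\calR$, and then $w^\top z=0$.

Suppose that $c\in\bigcap_{i\in\calR}\calF[f_i](p_i)$ and $\sum_{i\in\calR}p_i=0$. If $c\ne0$, then $cp_i\ge0$ for all $i\in\calR$, so $p=0$. This contradicts $\bigcap_{i\in\calR}\calF[f_i](0)=\{0\}$. Hence $0\notin\Sigma$, and Corollary \ref{c:fixed} applies to $z$ with $c=0$. It follows that $\|\dot x\|_\infty=\|u\|_\infty\le\varepsilon$ is integrable. The last claim is \eqref{e:limit}.
\end{proof}

This extends \cite[Corollary IV.6]{Wei16} to different functions on the edges of a tree. It also extends case 2 of \cite[Theorem IV.4]{Wei16} to rings with attached trees. In both cases the limit is now a single point.

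\section{Applications to Quantized Consensus Protocols}\label{s:quant}

We denote the uniform quantizer of step $\Delta$ by $\mathtt q_\Delta(y)=\Delta\lfloor y/\Delta+1/2\rfloor$.

\subsection{Different step sizes}

For uniform quantizers, the criterion of Theorem \ref{t:iff} becomes arithmetic.

\begin{corollary}
Let $n\ge3$, and let $\calG_0$ have exactly one root. Let the root use $\mathtt q_{\Delta_0}$ and all followers use $\mathtt q_{\Delta_1}$. Then statements (b) and (c) of Theorem \ref{t:iff} hold if and only if
\[
\Delta_0\le\Delta_1\qquad\text{or}\qquad\Delta_0/\Delta_1\in\{2,\tfrac32,\tfrac43,\tfrac54,\dots\}.
\]
\end{corollary}

\begin{proof}
The gaps are the intervals $[k\Delta_0,(k+1)\Delta_0]$ with $k\in\mathbb Z$. Put $s=\Delta_0/\Delta_1$. Since there are at least two followers, condition (a) fails exactly when some interval $(ks,(k+1)s)$ contains two integers. This means that $ks-\lfloor ks\rfloor+s>2$ for some $k$. For irrational $s$ the fractional parts of $ks$ are dense in $[0,1)$, so this occurs if and only if $s>1$. For $s=N_0/N_1$ in lowest terms the largest fractional part is $1-1/N_1$, so it occurs if and only if $N_0>N_1+1$.
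\end{proof}

\subsection{Convergence time}

\begin{corollary}\label{c:time}
Let Assumptions \ref{a:graph} and \ref{a:f} hold. Suppose that all $f_i$ take values in one set $S$ whose points are at least $\Delta>0$ apart, and that no agent resolves a gap. Then every solution satisfies
\[
x(t)\in\calD\qquad\text{for all }t\ge\frac{3\lambda^{n-1}\Lambda}{W\Delta}.
\]
\end{corollary}

\begin{proof}
In the proof of Lemma \ref{l:roots} we must have $T<\infty$. Otherwise $\varepsilon\ge M_r-m_r\ge\Delta$ for all $t$, and $\varepsilon$ would not be integrable. So $c_\pm\in S$, and $\varepsilon$ takes no value in $(0,\Delta)$. By Theorem \ref{t:main}(a) and lower semicontinuity, $\varepsilon=0$ from the time $t_1=2\lambda^{n-1}\Lambda/(W\Delta)$ on. If $J$ is a point, we are done.

Let $J$ be a gap. By \eqref{e:xi}, all $\xi_i$ and $\zeta_i$ are nonincreasing after $t_1$. So $H=\sum_i(\xi_i+\zeta_i)$ satisfies $\dot H=-\|\dot x\|_1$. If $\xi_i(t_1)>0$, then $f_i=c_+$ on $(r_i,x_i(t_1))$. In that case $c_+\in[m_0,M_0]$, because $c_+>M_0$ would give $\xi_i\equiv0$ by \eqref{e:xi}. With the mirror fact, we get $H(t_1)\le\Lambda$.

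If all $\xi_i$ vanish at a time $t\ge t_1$, then $M\le c_-\le m$ from then on, so $x$ stays in $\calD$. The case where all $\zeta_i$ vanish is symmetric. Until one of these events occurs, $\max_iu_i-\min_iu_i=c_+-c_-\ge\Delta$.

To bound the speed from below we estimate along a chain, as in \cite{Frasca}. Let $v_i=\max_ku_k-u_i$. If $a_{ij}\ge\ua$, then \eqref{e:sys} gives $\ua v_j\le Wv_i+\|\dot x\|_1$. Along a chain from a node with $v_i=0$ to a root $k$, this yields
\[
\max_iu_i-u_k\le\frac{\|\dot x\|_1}{\ua}\sum_{s=0}^{n-2}(W/\ua)^s\le\frac{\lambda^{n-2}}{\ua}\|\dot x\|_1 .
\]
The same bound holds for $u_k-\min_iu_i$. Thus $\|\dot x\|_1\ge\ua\Delta/(2\lambda^{n-2})\ge W\Delta/\lambda^{n-1}$ until one of the two events occurs. This takes at most $\lambda^{n-1}\Lambda/(W\Delta)$ after $t_1$.
\end{proof}

The bound of \cite[Proposition 4]{Frasca} needs a common uniform quantizer and a fixed edge set. Corollary \ref{c:time} needs neither.

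\begin{remark}
The exponent $n-1$ in Corollary \ref{c:time} and Theorem \ref{t:main}(a) cannot be lowered, as \cite[Example 2]{Frasca} shows. Let $n\ge3$ and $f_i=\mathtt q_1$. Take $a_{i,i+1}=1$ for $i<n$, $a_{i1}=b$ for $1<i<n$, and $x(0)=(0,\frac12,\dots,\frac12,1)$. The outputs $u_1=0$ and $u_i=(1+b)^{i-n}$, $i\ge2$, keep all agents but the first at rest. So $x\notin\calD$ and $\varepsilon=1$ until time $\frac12(1+b)^{n-2}$. Here $\ua=1$, $W=n-1+(n-2)b$ and $\Lambda=2n$. For fixed $n$, both upper bounds have the same order $b^{n-2}$ as $b\to\infty$.
\end{remark}

\subsection{The role of the graph assumption}

Assumption \ref{a:graph} asks for a spanning tree at each instant and for fixed roots. Neither requirement can simply be dropped, even when all agents use $\mathtt q_1$ and all edges have unit weight.

\begin{example}\label{ex:joint}
Let the graph alternate periodically between the single edge $1\to2$ and the single edge $2\to3$. The constant $x=(1,\frac12,0)\notin\calD$ is a solution, with $u_2=1$ on the first graph and $u_2=0$ on the second.
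\end{example}

\begin{example}\label{ex:roots}
Let the graph alternate between the path $1\to2\to3\to4$ and its reverse, each for time $\frac14$. Select $u=(2,1,0,0)$ on the first and $u=(1,1,0,-1)$ on the second. This gives the periodic solution $x=(\frac32,1+s,s,-\frac12)$, where $s$ moves back and forth between $0$ and $\frac14$. Agents $2$ and $3$ have the unique outputs $1$ and $0$, so the orbit does not meet $\calD$.
\end{example}

In both examples, the edges that are active for an infinite total time contain a spanning tree. Theorem 1 of \cite{Frasca}, as stated in its arXiv version, asserts finite-time convergence of all Krasovskii solutions under that hypothesis. The examples show that it needs a stronger one. For quantizers as in Corollary \ref{c:time}, Assumption \ref{a:graph} is sufficient.

\section{Conclusion}

We studied consensus protocols with agent-dependent monotone measurements, unbounded in both directions, on digraphs with a spanning tree at each instant, fixed roots and uniform weight bounds. Convergence on all such networks is decided by the values that the followers take inside the common jumps of the roots. When no follower resolves such a jump, every solution has finite length and converges to a point of the consensus set. On a fixed graph the same holds for almost every initial state, whatever the followers resolve. We applied these results to nonlinear communication on rings and trees, and to quantized protocols. The exact connectivity condition for networks whose roots change remains to be found.

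\end{document}
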